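# The Exact Generalization Rate of KL-Regularized RLHF without Feature Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning from Human Feedback (RLHF) optimizes a policy on $n$ prompts and then deploys it on new ones. For linear rewards and Boltzmann policies, Li et al. (2026) bound the suboptimality gap of empirical optima by $\tilde O(n^{-1/2})$. They assume feature coverage, and their constants contain inverse eigenvalues of empirical covariance matrices. We remove the assumption and the eigenvalues, and we determine the worst-case gap up to universal constants for every sample size, reward scale and failure probability at most $1/16$. If $B\ge1$ is the ratio of the reward bound to the KL coefficient, the rate at constant confidence is
$$\min\Big\{B,\ \frac{B^2}{n}\log\Big(e+\frac n{B^2}\Big)\Big\}.$$
The upper bound holds for all empirical stationary points of bounded norm, whatever the dimension, the number of responses and the reference policy. The lower bound is attained by the stationary point to which gradient ascent converges. For Gradient Ascent (GA) and Stochastic Gradient Ascent (SGA) with $T$ steps, we obtain the same statistical term plus $O(1/T)$, in place of the earlier $T^{-1/4}$ and $T^{-1/8}$.

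## 1 Introduction

In the reinforcement learning stage of RLHF, a language model maximizes a reward while a KL penalty keeps it near a reference model (Ziegler et al., 2019; Ouyang et al., 2022). Training uses finitely many prompts. The feature dimension may exceed their number, and the set of possible responses is larger still. A useful generalization bound should depend on neither of these two sizes.

Li et al. (2026) study this question end to end, by analyzing the policy that maximizes the empirical KL-regularized objective. Their main theorem (Theorem 3 there) uses algorithmic stability to bound the suboptimality gap of empirical stationary points by $\tilde O(n^{-1/2})$.

That result leaves two issues open. First, it assumes that, for every training set, every feature vector lies within $O(1/n)$ of the column space of the empirical covariance matrix. This excludes any test prompt with a substantially new feature direction. Second, its constant contains inverse eigenvalues, maximized over training sets, and no lower bound is given. The true dependence on $n$ and on the KL coefficient is therefore unknown.

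We settle both issues in the same model, assuming only bounded features and a linear reward. The difficulty lies in the reward scale $B$, which is large when the KL penalty is weak. Replacing the objective by a quadratic and applying matrix concentration loses a factor $e^{O(B)}$. We instead dominate the gap by a convex function whose Hessian has bounded *trace*. We then prove a uniform bound for such functions that loses a single logarithm.

Our results are as follows.

- **The gap of empirical optima.** All empirical stationary points of bounded norm have gap $O(\mathcal E)$, where $\mathcal E$ is the rate (1) below (Theorem 1). The minimum-norm stationary point can have gap $\Omega(\mathcal E)$ (Theorem 2). For approximate optima the price is an additional $B^3/n$, and this term is also necessary (Theorem 3).
- **The gap under gradient-based algorithms.** GA and SGA attain $O(\mathcal E+e^{O(B)}/T)$ (Theorems 4 and 5). The exponential factor affects only the number of steps, and it cannot be avoided there (Proposition 3).

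Sections 2 and 3 cover earlier work and the model. Section 4 decomposes the gap. Section 5 treats empirical optima and Section 6 treats GA and SGA. All proofs are in the appendices.

## 2 Related Work

**Theory of KL-regularized RLHF.** The closest work is Li et al. (2026). The model, the gradient identity in Lemma 1, the global optimality of stationary points and the boundedness of the iterates are theirs. Tang et al. (2026) allow reward shift and clipped KL estimates, with a sampling error of order $n^{-1/2}$. Fast rates are known for KL-regularized bandit algorithms that estimate a reward from noisy feedback (Zhao et al., 2024; 2025; Wu et al., 2025). Those bounds concern a different feedback model and depend on the dimension or size of the reward class.

On the optimization side, Chen et al. (2026) and Huang et al. (2026) prove convergence of regularized policy gradient for log-linear policies. Slow escape from plateaus is known from Mei et al. (2020) and Huang et al. (2026).

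**Fast rates and uniform convergence.** Srebro et al. (2010) prove dimension-free $\tilde O(1/n)$ bounds for smooth losses of a scalar prediction in the realizable case. Reeve and Kabán (2020) treat vector predictions, with factors polylogarithmic in the sample size and the number of outputs. For general convex losses, empirical minimizers have no dimension-free guarantee (Shalev-Shwartz et al., 2010; Feldman, 2016; Burla and Livni, 2026).

Our upper bound uses Gaussian perturbation as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002; McAllester, 2003). Lemma 3 is a form of Talagrand's ellipsoid theorem combined with the dual Sudakov inequality (see Talagrand, 2014; van Handel, 2018), and we include a direct proof. Rudelson (1999) and Lee (2023) used such chaining bounds to save logarithms for sums of squares. Our lower bound borrows the indexing of directions by subsets from Feldman (2016), and the use of random labels to encode a sample from Schliserman et al. (2024).

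## 3 Formal Setting

**Notation.** Norms are Euclidean, $g$ is a standard Gaussian vector in $\mathbb R^d$, and $e_j$ are orthonormal coordinate vectors. The letter $c$ and the symbols $\lesssim,\gtrsim,\asymp$ stand for positive *universal* constants only.

### 3.1 Preliminaries

The training prompts $S=(x_1,\dots,x_n)$ are i.i.d. The response set $\mathcal A$ is finite or countable, and $\pi_{\rm ref}(\cdot\mid x)$ has full support. For a policy $\pi$, put
$$f_\pi(x)=\mathbb E_{a\sim\pi(\cdot\mid x)}r(x,a)-\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_{\rm ref}(\cdot\mid x)\big),$$
$$J(\pi)=\mathbb E_xf_\pi(x),\qquad J_S(\pi)=\frac1n\sum_{i=1}^nf_\pi(x_i).$$
The policy class is $\pi_\theta(a\mid x)\propto\pi_{\rm ref}(a\mid x)e^{\langle\theta,\phi(x,a)\rangle}$ with $\theta\in\mathbb R^d$. We keep only the first two assumptions of Li et al. (2026). They are in force throughout.

**Assumption 1.** $\|\phi(x,a)\|\le C$ for all $x$ and $a$.

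**Assumption 2.** $r(x,a)=\langle\theta^*,\phi(x,a)\rangle$ for some $\theta^*$ with $\|\theta^*\|\le D$.

Let $B=CD$. With a KL coefficient $\lambda\neq1$, one takes $B=CD/\lambda$ and multiplies all gaps by $\lambda$. By rescaling $\phi$ and $\theta$, **we assume from now on that $C=1$ and $D=B$**. Learning rates are thus measured in units of $C^{-2}$.

The policy $\pi_{\theta^*}$ maximizes both $J$ and $J_S$. We write
$$\mathrm{Subopt}(\theta)=J(\pi_{\theta^*})-J(\pi_\theta),\qquad \mathrm{Subopt}_S(\theta)=J_S(\pi_{\theta^*})-J_S(\pi_\theta).$$
Following Li et al. (2026), let $R=3B$, $\Theta_R=\{\theta:\|\theta\|\le R\}$ and $\Theta_S=\{\theta\in\Theta_R:\nabla_\theta J_S(\pi_\theta)=0\}$. Our rate is
$$\mathcal E=\mathcal E(n,B,\rho)=\min\Big\{M,\ \frac{B^2\Lambda+M\log(1/\rho)}{n}\Big\},\tag{1}$$
where
$$M=\min\{B,B^2\},\qquad\Lambda=\log\Big(e+\frac{n}{\max\{1,B^2\}}\Big).$$

## 4 Suboptimality Decomposition

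Comparing $J_S(\pi_{\theta^*})$ with $J(\pi_{\theta^*})$ already costs $n^{-1/2}$. We avoid this comparison by working with the nonnegative gap at each prompt. For $\theta=\theta^*+u$, define
$$G_x(u)=\mathrm{KL}\big(\pi_\theta(\cdot\mid x)\,\|\,\pi_{\theta^*}(\cdot\mid x)\big),\qquad\psi_x(u)=\mathrm{KL}\big(\pi_{\theta^*}(\cdot\mid x)\,\|\,\pi_\theta(\cdot\mid x)\big).$$
Let $V_x(\theta)$ be the covariance matrix of $\phi(x,a)$ under $\pi_\theta(\cdot\mid x)$. Let $V_S$ and $\psi_S$ be the averages of $V_{x_i}$ and $\psi_{x_i}$ over the sample. Finally, let
$$\mathcal N_x=\{u:\ \langle u,\phi(x,a)\rangle\text{ does not depend on }a\},\qquad\mathcal N_S=\textstyle\bigcap_i\mathcal N_{x_i}.$$

**Lemma 1.** Let $\theta=\theta^*+u$.

(a) For any policy $\pi$, $f_{\pi_{\theta^*}}(x)-f_\pi(x)=\mathrm{KL}(\pi(\cdot\mid x)\|\pi_{\theta^*}(\cdot\mid x))$. In particular $\mathrm{Subopt}(\theta)=\mathbb E_xG_x(u)$. Moreover $\nabla G_x(u)=V_x(\theta)u$.

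(b) The function $\psi_x$ is convex and 2-Lipschitz, $\operatorname{tr}\nabla^2\psi_x(u)=\operatorname{tr}V_x(\theta)\le1$, and $G_x(u)\le\psi_x(2u)$.

(c) We have
$$G_x(u)=\int_0^1t\,u^\top V_x(\theta^*+tu)u\,dt,\qquad \psi_x(u)=\int_0^1(1-t)\,u^\top V_x(\theta^*+tu)u\,dt.$$
Both are at most $\min\{\|u\|^2/2,\,2\|u\|\}$.

(d) $V_x(\theta')\preceq e^{2\|\theta-\theta'\|}V_x(\theta)$ for all $\theta'$.

(e) The stationary points of $J_S$ form the set $\theta^*+\mathcal N_S$. Both $G_x$ and $\psi_x$ are invariant under translation by $\mathcal N_x$.

The function $G_x$ is not convex, but part (b) dominates it by a convex function. This leads to our decomposition.

**Proposition 1.** For $\rho\in(0,1)$, with probability at least $1-\rho$, every $\theta\in\Theta_R$ satisfies
$$\mathrm{Subopt}(\theta)\le\underbrace{c\,\mathcal E(n,B,\rho)}_{\text{statistical error}}+\underbrace{11\,\psi_S\big(8(\theta-\theta^*)\big)}_{\text{optimization error}}.$$

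**Statistical error.** This term is uniform over $\Theta_R$. It therefore requires no stability of the rule that selects $\theta$.

**Optimization error.** The dilation by 8 is what keeps exponential factors out of the statistical error. It costs nothing at a stationary point, because $\mathcal N_S$ is a linear space.

## 5 Suboptimality Gap of Empirical Stationary Points

### 5.1 RL without Feature Coverage

**Theorem 1.** For all $n\ge1$, $B>0$ and $\rho\in(0,1)$, with probability at least $1-\rho$,
$$\sup_{\theta\in\Theta_S}\mathrm{Subopt}(\theta)\lesssim\mathcal E(n,B,\rho).$$

This follows at once from Proposition 1 and Lemma 1(e).

Up to a universal constant, Theorem 1 is at least as strong as Theorem 3 of Li et al. (2026) for all $B$, $\rho$ and $n\ge2$. Indeed, their constant $\Gamma_1$ is at least $24B$, so their bound is at least a constant times
$$B^{3/2}n^{-1/2}\log n+B\sqrt{\log(2/\rho)/n}.$$
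Applying $\min\{a,b\}\le\sqrt{ab}$ to (1) shows that $\mathcal E$ is at most a constant times this expression.

**Remark 1.** If their coverage assumption holds with residual $\epsilon_n$, then $|\langle\theta-\theta^*,\phi(x,a)\rangle|\le4B\epsilon_n$ for all $\theta\in\Theta_S$. Lemma 1(c) then gives $\mathrm{Subopt}(\theta)\le8B^2\epsilon_n^2=O(n^{-2})$ deterministically. The statistical question thus arises only when that assumption is dropped.

### 5.2 A Matching Lower Bound

Let $\hat\theta_S$ be the stationary point of smallest norm. It belongs to $\Theta_S$, since $\|\hat\theta_S\|\le\|\theta^*\|$. It is also the limit of GA and SGA started at the reference policy (Proposition 3).

**Theorem 2.** For all $n\ge1$, $B>0$ and $\rho\in(0,1/16]$, there is an instance with finitely many prompts and responses on which, with probability at least $2\rho$,
$$\mathrm{Subopt}(\hat\theta_S)\gtrsim\mathcal E(n,B,\rho).$$

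Hence no part of (1), including the logarithm, can be improved. For comparison, we record what an arbitrary learner can achieve. The proof uses standard online-to-batch and random-sign arguments.

**Proposition 2.** Consider learners that know $\phi$ and $\pi_{\rm ref}$, observe $S$ and all rewards $r(x_i,\cdot)$, and output any policy. Their minimax expected gap is $\asymp\min\{B^2/n,\ B/\sqrt n\}$.

So empirical maximization is minimax optimal up to exactly the factor $\Lambda$ when $n\ge B^2$. Under weaker regularization it can lose a polynomial factor, which equals $\sqrt n$ at $B=n$.

### 5.3 Approximate Empirical Optima

The next theorem applies to any optimizer and involves only its training objective.

**Theorem 3.** (a) With probability at least $1-\rho$, every $\theta\in\Theta_R$ satisfies
$$\mathrm{Subopt}(\theta)\lesssim\mathrm{Subopt}_S(\theta)+\mathcal E(n,B,\rho)+\frac{B^3}{n}.$$

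(b) Let $\kappa\ge1$, $B\ge\log(30\kappa)$ and $n\ge B^2$. There is an instance on which, with probability at least $1/2$, some $\theta\in\Theta_R$ satisfies
$$\mathrm{Subopt}(\theta)\ge\kappa\,\mathrm{Subopt}_S(\theta)+\frac{B^3}{240\,n\log^2(30\kappa)}.$$

By (b), the term $B^3/n$ is needed whichever constant multiplies the training error.

## 6 Suboptimality Gap under Gradient-Based Algorithms

Both algorithms start from a point with $\|\theta_1\|\le B$.

### 6.1 The Gap under GA

GA iterates $\theta_{t+1}=\theta_t+\eta\nabla_\theta J_S(\pi_{\theta_t})$.

**Theorem 4.** Let $0<\eta\le1/(1+4B)$. Let $\theta^{\rm GA}$ be either $\theta_T$ or an iterate of smallest gradient norm among $\theta_1,\dots,\theta_T$. With probability at least $1-\rho$, for all $T\ge1$,
$$\mathrm{Subopt}(\theta^{\rm GA})\lesssim\mathcal E(n,B,\rho)+\frac{e^{36B}B^2}{\eta T}.$$

This covers the learning rate $1/(1+24B)$ and the output rule of Li et al. (2026). For fixed $B$, it improves their $\tilde O(T^{-1/4}+n^{-1/2})$ to $O(T^{-1}+n^{-1}\log n)$, without coverage.

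### 6.2 The Gap under SGA

SGA iterates $\theta_{t+1}=\theta_t+\eta_t\nabla_\theta f_{\pi_{\theta_t}}(x_{i_t})$, where the $i_t$ are independent and uniform on $\{1,\dots,n\}$.

**Theorem 5.** Let $\eta_t\in(0,1]$ be deterministic. Put $H=\sum_{t\le T}\eta_t$ and $\theta^{\rm SGA}=H^{-1}\sum_{t\le T}\eta_t\theta_t$. With probability at least $1-\rho-\rho'$,
$$\mathrm{Subopt}(\theta^{\rm SGA})\lesssim\mathcal E(n,B,\rho)+e^{28B}B^2\,\frac{\log(e/\rho')}{H}.$$
For an iterate of smallest full gradient norm, the same bound holds with the last fraction replaced by its square root.

A constant learning rate gives $1/T$ for the average. With the schedule $\eta_t\propto t^{-1/2}$ and the output rule of Li et al. (2026), the last sentence gives $T^{-1/4}$ in place of their $T^{-1/8}$.

Finally, the statistical term, the exponential in $B$ and the order $1/T$ are each necessary.

**Proposition 3.** Run GA or SGA from $\theta_1=0$ with a constant $\eta\in(0,1]$.

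(a) The iterates converge almost surely to $\hat\theta_S$, so Theorem 2 applies to their limit.

(b) On some instance, $\mathrm{Subopt}(\theta_t)\ge\log\cosh(B/2)$ for all $t\le e^{B/2}/16$.

(c) For each integer $T\ge B^2$, on some instance, $\mathrm{Subopt}(\theta_t)\ge B^2/(40T)$ for all $t\le T$.

Parts (b) and (c) also hold for averages of those iterates.

## 7 Concluding Discussion

In the linear model, empirical optima of the KL-regularized objective generalize without any coverage condition, and (1) is their exact worst-case rate. The number of prompts needed is polynomial in the inverse KL coefficient, although plain gradient methods may need exponentially many steps.

Three limitations remain. The instances of Theorem 2 have very large dimension, so better bounds may hold for small $d$. We have not matched the constants in the exponents of Section 6. And, as in Li et al. (2026), the reward is exactly linear and expectations over responses are computed exactly.

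## References

- Burla, T. and Livni, R. (2026). All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.
- Chen, Z., Šiška, D. and Szpruch, L. (2026). Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939.
- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS.
- Huang, A., Jiang, N., Kakade, S. M., Malladi, S., Krishnamurthy, A. and Foster, D. J. (2026). A theory of policy optimization in post-training: coverage collapse and reference resets. arXiv:2611.14467.
- Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes and margins. NeurIPS.
- Lee, J. R. (2023). Spectral hypergraph sparsification via chaining. STOC.
- Li, Z., Yi, M., Wang, Y., Cui, S. and Liu, Y. (2026). Towards a theoretical understanding to the generalization of RLHF. arXiv:2601.16403.
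- McAllester, D. (2003). Simplified PAC-Bayesian margin bounds. COLT.
- Mei, J., Xiao, C., Dai, B., Li, L., Szepesvári, C. and Schuurmans, D. (2020). Escaping the gravitational pull of softmax. NeurIPS.
- Ouyang, L. et al. (2022). Training language models to follow instructions with human feedback. NeurIPS.
- Reeve, H. and Kabán, A. (2020). Optimistic bounds for multi-output learning. ICML.
- Rudelson, M. (1999). Almost orthogonal submatrices of an orthogonal matrix. Israel J. Math. 111.
- Schliserman, M., Sherman, U. and Koren, T. (2024). The dimension strikes back with gradients. arXiv:2401.12058.
- Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. JMLR 11.
- Srebro, N., Sridharan, K. and Tewari, A. (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
- Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.
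- Tang, K., Chen, Y. and He, F. (2026). Generalisation of RLHF under reward shift and clipped KL regularisation. arXiv:2602.21765.
- van Handel, R. (2018). Chaining, interpolation, and convexity. J. Eur. Math. Soc. 20.
- Wu, D., Shi, C., Yang, J. and Shen, C. (2025). Greedy sampling is provably efficient for RLHF. arXiv:2510.24700.
- Zhao, H., Ye, C., Gu, Q. and Zhang, T. (2024). Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625.
- Zhao, H., Ye, C., Xiong, W., Gu, Q. and Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460.
- Ziegler, D. M. et al. (2019). Fine-tuning language models from human preferences. arXiv:1909.08593.

# Appendix

We use two standard inequalities.

- *Gaussian concentration.* If $F$ is $\ell$-Lipschitz, then $\mathbb P(F(g)>\mathbb EF(g)+t)\le e^{-t^2/(2\ell^2)}$ for $t\ge0$.
- *Change of measure.* For bounded $F$ and probability measures $P,Q$, we have $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$.

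## A The Key Lemma

Call $h:\mathbb R^d\to[0,\infty)$ *admissible* if it is convex and $C^2$, $h(0)=0$, and $\operatorname{tr}\nabla^2h\le1$ everywhere.

**Lemma 2.** Let $(h_x)$ be a measurable family of admissible functions, and let $m>0$ and $L\ge1$. Put $\bar m=\min\{m,1\}$ if every $h_x$ is 2-Lipschitz, and $\bar m=m$ otherwise. With $c_0=2^{19}$, define
$$X=\sup_{u\in\mathbb R^d}\Big\{n\,\mathbb E_x\min\{h_x(u),m\}-11\sum_{i=1}^nh_{x_i}(4u)-c_0L\|u\|^2\Big\}-c_0n\bar me^{-L}.$$
Then $\mathbb E\,e^{X/(16m)}\le5$.

The proof needs two lemmas. The first approximates $u$ at all scales while paying for $\|u\|^2$ only once. Paying at each scale separately would cost a second logarithm.

**Lemma 3.** Let $K\subseteq\mathbb R^d$ be closed, convex and symmetric, with $\mathbb P(g\in K)\ge1/2$. Let $s_0>0$ and $s_j=2^{-j}s_0$ for $j\in\mathbb Z$. There are probability measures $(\mu_j)_{j\ge0}$ such that $\ell_j(u)=-\log\mu_j(u+s_jK)$ satisfies
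$$\sum_{j\ge0}s_j^2\,\ell_j(u)\le14\|u\|^2+2s_0^2\qquad\text{for all }u\in\mathbb R^d.$$

*Proof.* Shifting the Gaussian density, and then using the symmetry of $K$ and Jensen's inequality, gives
$$\mathbb P(sg\in v+sK)=e^{-\|v\|^2/(2s^2)}\,\mathbb E\big[e^{-\langle v,g\rangle/s}\mathbf 1_K(g)\big]\ge\tfrac12e^{-\|v\|^2/(2s^2)}.\tag{2}$$
Let $p_j(y)$ be the point of smallest norm in $y+s_jK$. It is continuous in $y$. With independent standard Gaussian vectors $g_j$, define
$$Y_0=s_1g_0,\qquad Y_{j+1}=p_{j-1}(Y_j)+s_{j+2}\,g_{j+1},$$
and let $\mu_j$ be the law of $Y_j$.

Fix $u$ and put $F_j=\|p_j(u)\|^2$. This sequence is nondecreasing and lies in $[0,\|u\|^2]$. Suppose that $Y_j\in u+s_jK$, and set $y=p_{j-1}(Y_j)$ and $w=p_{j+2}(u)$.

Since $s_j+s_{j+2}\le s_{j-1}$, the point $w$ lies in the convex set $Y_j+s_{j-1}K$. The point $y$ minimizes the norm on that set, so $\|w-y\|^2\le\|w\|^2-\|y\|^2$. Since $s_j+s_{j-1}\le s_{j-2}$, we also have $y\in u+s_{j-2}K$. Hence
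$$\|w-y\|^2\le F_{j+2}-F_{j-2}.$$
Now $w+s_{j+2}K\subseteq u+s_{j+1}K$. By (2), the conditional probability that $Y_{j+1}\in u+s_{j+1}K$ is therefore at least $e^{-a_{j+1}}$, where
$$a_{j+1}=\log2+2(F_{j+2}-F_{j-2})/s_{j+1}^2.$$
Also by (2), $\ell_0(u)\le a_0:=\log2+2\|u\|^2/s_0^2$. Thus $\ell_j(u)\le\sum_{i\le j}a_i$. Since $\sum_{j\ge0}(F_{j+2}-F_{j-2})\le4\|u\|^2$, we conclude that
$$\sum_js_j^2\ell_j(u)\le\frac43\sum_is_i^2a_i\le\frac43\Big(\frac43s_0^2\log2+10\|u\|^2\Big)\le 2s_0^2+14\|u\|^2.\qquad\blacksquare$$

**Lemma 4.** Let $h$ be admissible. Then $\mathbb Eh(\sigma g)\le\sigma^2/2$ for all $\sigma\ge0$. If $\gamma>0$, $L\ge1$ and $\sigma^2=\gamma/(128L)$, then
$$\mathbb E\big(h(\sigma g)-\gamma/2\big)_+\le\gamma e^{-L}.$$
If $h$ is also 2-Lipschitz, the right side can be replaced by $\min\{\gamma,1/\gamma\}e^{-L}$.

*Proof.* Gaussian integration by parts gives $\frac{d}{d\sigma}\mathbb Eh(\sigma g)=\sigma\,\mathbb E\operatorname{tr}\nabla^2h(\sigma g)\le\sigma$. This proves the first claim.

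Since $h\ge0$ and $\nabla^2h\preceq I$, we have $\|\nabla h\|^2\le2h$. So $\sqrt h$ is $2^{-1/2}$-Lipschitz, and $\mathbb E\sqrt{h(\sigma g)}\le\sigma/\sqrt2$. For $y\ge\gamma/2$ we have $\sigma/\sqrt2\le\sqrt y/2$. Concentration of $\sqrt h$ then gives
$$\mathbb P(h(\sigma g)>y)\le e^{-y/(4\sigma^2)}=e^{-32Ly/\gamma}.$$
Integrating over $y\ge\gamma/2$ proves the second claim.

If $h$ is 2-Lipschitz, concentration of $h$ itself gives, for $y\ge\gamma/2$,
$$\mathbb P(h(\sigma g)>y)\le e^{-y^2/(32\sigma^2)}\le e^{-2Ly}.$$
The integral is now at most $e^{-L\gamma}$, which is at most $e^{-L}/\gamma$ when $\gamma\ge1$. $\blacksquare$

**Proof of Lemma 2.**

*Step 1: symmetrization.* Let $x_1',\dots,x_n'$ be an independent copy of $S$. Define $X'$ like $X$, with $\sum_i\min\{h_{x_i'}(u),m\}$ in place of $n\,\mathbb E_x\min\{h_x(u),m\}$. Both variables are measurable, because the suprema may be taken over rational $u$. We have $X\le\mathbb E[X'\mid S]$, so by Jensen's inequality it suffices to treat $X'$.

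Fix the $n$ unordered pairs $\{x_i,x_i'\}$, and call their elements $z_1,\dots,z_{2n}$. The remaining randomness is one fair coin per pair, which decides the element that belongs to $S$.

*Step 2: one convex set for all scales.* For $j\ge0$, put
$$\gamma_j=4^{-j}m,\qquad\sigma_j^2=\gamma_j/(128L),\qquad s_j=\sigma_j/2.$$
Let $\tau_j=\min\{\gamma_j,1/\gamma_j\}e^{-L}$ in the Lipschitz case, and $\tau_j=\gamma_je^{-L}$ otherwise. Summing geometric series gives $\omega:=\sum_j\sqrt{\tau_j}\le4\sqrt{\bar me^{-L}}$. Define
$$K=\Big\{w:\ \sum_{i=1}^{2n}\sum_\pm\big(h_{z_i}(\pm\sigma_jw)-\gamma_j/2\big)_+\le8n\omega\sqrt{\tau_j}\ \text{ for all }j\ge0\Big\}.$$
This set is closed, convex and symmetric. By Lemma 4 and Markov's inequality,
$$\mathbb P(g\notin K)\le\sum_j\frac{4n\tau_j}{8n\omega\sqrt{\tau_j}}=\frac12.$$
Take $\mu_j$ and $\ell_j$ from Lemma 3. They do not depend on the coins.

For $w\in K$, call an index $i$ *exceptional at scale $j$* if $\max_\pm h_{z_i}(\pm\sigma_jw)>\gamma_j$. There are at most $N_j=16n\omega\sqrt{\tau_j}/\gamma_j$ such indices, and
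$$\sum_j\gamma_jN_j=16n\omega^2\le256\,n\bar me^{-L}.\tag{3}$$

*Step 3: a single scale.* Let $A_j(v)$ and $A_j'(v)$ count the indices $i$ with $h_{x_i}(v)>\gamma_j$ and with $h_{x_i'}(v)>\gamma_j$, respectively. Put
$$Z_j=\int\exp\Big(\frac{A_j'(v)-2A_j(v)}3\Big)\,d\mu_j(v).$$
For fixed $v$, the expectation of the integrand over the coins factorizes over the pairs. Each factor equals $1$, $e^{-1/3}$, or $(e^{1/3}+e^{-2/3})/2<1$. Hence $\mathbb EZ_j\le1$.

Fix $u$, and let $v=2u+s_jw$ with $w\in K$. Then $u=\frac12v+\frac12(-s_jw)$ and $v=\frac12(4u)+\frac12\sigma_jw$. If $i$ is not exceptional, convexity and $h_{z_i}(0)=0$ give
$$h_{z_i}(u)\le\tfrac12h_{z_i}(v)+\tfrac12\gamma_j,\qquad h_{z_i}(v)\le\tfrac12h_{z_i}(4u)+\tfrac12\gamma_j.$$
So $h_{z_i}(u)>\gamma_j$ implies $h_{z_i}(v)>\gamma_j$, which in turn implies $h_{z_i}(4u)>\gamma_j$. Therefore
$$A_j'(u)-2A_j(4u)\le A_j'(v)-2A_j(v)+2N_j.$$
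Restricting the integral that defines $Z_j$ to $2u+s_jK$ yields
$$A_j'(u)-2A_j(4u)\le2N_j+3\ell_j(2u)+3\log Z_j.\tag{4}$$

*Step 4: summing the scales.* For $y\ge0$,
$$\tfrac14\min\{y,m\}\le\sum_j\gamma_j\mathbf 1\{y>\gamma_j\}\le\tfrac43y.$$
Since $\gamma_j=512Ls_j^2$, Lemma 3 gives $\sum_j\gamma_j\ell_j(2u)\le28672L\|u\|^2+2m$. Let $Z=\frac34\sum_j4^{-j}Z_j$. Then $\mathbb EZ\le1$, and concavity gives $\sum_j\gamma_j\log Z_j\le\frac43m\log Z$.

Multiply (4) by $4\gamma_j$, sum over $j$, and use (3). For every $u$,
$$\sum_i\min\{h_{x_i'}(u),m\}-\frac{32}3\sum_ih_{x_i}(4u)\le2048\,n\bar me^{-L}+344064\,L\|u\|^2+24m+16m\log Z.$$
Thus $X'\le24m+16m\log Z$, and $\mathbb Ee^{X'/(16m)}\le e^{3/2}\le5$. $\blacksquare$

## B Proofs for Section 4

**Proof of Lemma 1.** Fix $x$ and let $\xi(a)=\phi(x,a)-\mathbb E_{\pi_{\theta^*}}\phi(x,\cdot)$. Then
$$\psi_x(u)=\log\mathbb E_{\pi_{\theta^*}}e^{\langle u,\xi\rangle},\qquad\pi_\theta/\pi_{\theta^*}=e^{\langle u,\xi\rangle-\psi_x(u)}.$$
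So $\nabla\psi_x(u)=\mathbb E_{\pi_\theta}\xi$ has norm at most 2 and vanishes at $u=0$. The Hessian is $V_x(\theta)$, whose trace is at most $\mathbb E_{\pi_\theta}\|\phi\|^2\le1$.

Next, $G_x(u)=\langle u,\nabla\psi_x(u)\rangle-\psi_x(u)$. This gives $\nabla G_x(u)=V_x(\theta)u$ and, by convexity, $G_x(u)\le\psi_x(2u)-2\psi_x(u)$. The identity in (a) holds because $r-\log(\pi_{\theta^*}/\pi_{\rm ref})$ does not depend on $a$. This proves (a) and (b).

The integral formulas follow by integrating along the segment from $0$ to $u$, and they imply the bound $\|u\|^2/2$. The inequality $|\log(\pi_{\theta'}/\pi_\theta)|\le2\|\theta-\theta'\|$ gives the bound $2\|u\|$. Together with $\operatorname{Var}Y=\min_b\mathbb E(Y-b)^2$, it also gives (d).

Since $\pi_\theta$ has full support, $\ker V_x(\theta)=\mathcal N_x$ for every $\theta$. Hence $\nabla_\theta J_S(\pi_\theta)=-V_S(\theta)u$ vanishes exactly when $u\in\mathcal N_S$. Adding an element of $\mathcal N_x$ to $\theta$ leaves $\pi_\theta(\cdot\mid x)$ unchanged. This proves (e). $\blacksquare$

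**Proof of Proposition 1.** For $\theta\in\Theta_R$, the vector $u=\theta-\theta^*$ has norm at most $4B$. By Lemma 1, $G_x(u)\le\psi_x(2u)\le32M$.

Apply Lemma 2 to the 2-Lipschitz family $h_x=\psi_x$, with $m=32M$ and $L=\Lambda$. Here
$$n\bar me^{-\Lambda}\le\min\{32M,1\}\max\{1,B^2\}\le32B^2.$$
By Markov's inequality, $X\le16m\log(5/\rho)$ with probability at least $1-\rho$. On this event, evaluating the supremum at $2u$ gives
$$n\,\mathrm{Subopt}(\theta)\le11n\,\psi_S(8u)+64c_0B^2\Lambda+32c_0B^2+512M\log(5/\rho).$$
We have $M\le B^2\Lambda$, and $\mathrm{Subopt}(\theta)\le32M$ always holds. The claim follows. $\blacksquare$

## C Proofs for Section 5.2

We first construct stationary points with a large gap. We then modify the instance so that they have minimum norm.

A *base instance of radius $b$* has finitely many prompts and responses, features of norm at most 1, and $\theta^*=0$. In addition, it assigns to each set $U$ of at most $n$ prompts a vector $u_U$ such that
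$$\|u_U\|\le b,\qquad\langle u_U,\phi(x,a)\rangle=0\quad\text{for all }x\in U\text{ and all }a.$$
We write $u_S$ for the vector assigned to the set of prompts that occur in $S$.

We use two kinds of prompts. A *blank* prompt has all features equal to zero. A *$(j,t)$-prompt* has two responses, with features $\pm e_j$ and reference probabilities $e^{\mp t}/(2\cosh t)$. If $\langle u,e_j\rangle=t$, then $\pi_u$ is uniform on this prompt, and its gap there is
$$\log\cosh t\ge\tfrac25\min\{t,t^2\}.\tag{5}$$

**Lemma 5.** For $n\ge1$, $b>0$ and $\rho\in(0,1/16]$, some base instance of radius $b$ has $\mathrm{Subopt}(u_S)\gtrsim\mathcal E(n,b,\rho)$ with probability at least $4\rho$.

*Proof.* Define $M$ and $\Lambda$ with $b$ in place of $B$. Then $\mathcal E\le\mathcal E_1+\mathcal E_2$, where
$$\mathcal E_1=M\min\{1,\log(1/\rho)/n\},\qquad\mathcal E_2=\min\{M,b^2\Lambda/n\}.$$
It suffices to attain each term separately. Whenever $u_S$ is not specified below, it is zero.

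*The term $\mathcal E_1$.* Give mass $p=\min\{1/2,\log(1/\rho)/(4n)\}$ to a $(1,b)$-prompt and the rest to a blank prompt. The first prompt is unseen with probability $(1-p)^n\ge e^{-2pn}\ge\sqrt\rho\ge4\rho$. In that case take $u_S=be_1$. By (5), its gap is at least $\frac25pM\gtrsim\mathcal E_1$.

*The term $\mathcal E_2$ when $n\ge b^2$.* Put
$$k=\lceil b^2\rceil,\quad y=\frac nk\ge1,\quad t=\frac b{\sqrt k}\le1,\quad N=\lceil16\sqrt{nk}\,\rceil,\quad p=\frac{\log(ey)}{32n}.$$
Then $Np\le\frac{17}{32}\log(ey)/\sqrt y\le1$. Give mass $p$ to a $(j,t)$-prompt for each $j\le N$, and the rest to a blank prompt.

The number of unseen non-blank prompts has mean
$$N(1-p)^n\ge16k\sqrt y\,(ey)^{-1/16}\ge15k.$$
Its variance is at most its mean, because $(1-2p)^n\le(1-p)^{2n}$. By Chebyshev's inequality, at least $k$ of these prompts are unseen with probability at least $1/2$.

In that case let $u_S=t\sum_je_j$, where the sum runs over the first $k$ unseen prompts. This vector has norm $b$, and its gap is at least $\frac25pb^2$. Since $k\le2\max\{1,b^2\}$, we have $\Lambda\le\log(e+2y)\le2\log(ey)$. So the gap is $\gtrsim b^2\Lambda/n$.

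*The term $\mathcal E_2$ when $n<b^2$.* Now $\mathcal E_2\le2\gamma$, where $\gamma=\min\{b,b^2/n\}$. If $\gamma<32$, use the previous construction with radius $\sqrt n$. It gives a gap of at least $1/80$.

Otherwise put $q=\lfloor\gamma/8\rfloor\ge4$ and $N=\lceil4n/q\rceil$. Prompts are uniform on the pairs $(i,j)\in[N]\times[q]$. Responses are the subsets $I\subseteq[q]$, with uniform reference probabilities. Set
$$\phi((i,j),I)=\mathbf 1\{j\in I\}\,e_{i,I}.$$
Let $I_i=\{j:(i,j)\text{ is unseen}\}$ and $u_S=q\sum_ie_{i,I_i}$. This vector is orthogonal to all features of seen prompts, and $\|u_S\|^2=Nq^2\le4nq+q^2\le b^2$.

On an unseen prompt $(i,j)$, the response $I_i$ has probability $e^q/(e^q+2^q-1)\ge1/2$ under $\pi_{u_S}$. The entropy of the policy is then at most $(1+q/2)\log2$. Its divergence from the uniform distribution is therefore at least $(q/2-1)\log2\ge\frac q4\log2$. At least three quarters of the prompts are always unseen, so the gap is $\gtrsim q\gtrsim\gamma$. $\blacksquare$

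**Proof of Theorem 2.** Take the base instance of Lemma 5 with $b=B/3$. Note that $\mathcal E(n,b,\rho)\ge\mathcal E(n,B,\rho)/9$.

*Prompts and parameter.* Attach to each prompt an independent uniform label in $[n^2]$. For each set $U$ of exactly $n$ labelled prompts, let $u_U$ be the vector assigned to the underlying base prompts. Add new orthonormal coordinates $e_0$ and $(e_U)_U$, and put
$$\theta^*=3be_0,\qquad z_U=u_U-be_0+\sqrt{2b^2-\|u_U\|^2}\;e_U.$$
The coefficient of $e_U$ is positive, so the vectors $z_U$ are linearly independent. Also $\|z_U\|^2=3b^2=-\langle\theta^*,z_U\rangle$.

*Responses.* For a labelled prompt $x$, let $\mathcal Z_x=\operatorname{span}\{z_U:U\ni x\}$. The old features of $x$ lie in $\mathcal Z_x^\perp$. Add the same number of new responses to every prompt. Their features at $x$ are an orthonormal basis of $\mathcal Z_x^\perp$, padded with at least one zero vector. Spread reference mass $\varepsilon\in(0,1)$ uniformly over the new responses, and multiply the old reference probabilities by $1-\varepsilon$. In the new instance, $\mathcal N_x=\mathcal Z_x$.

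The gap of $\theta^*+z_U$ equals
$$\mathbb E_x\Big[\mathbb E_{\pi_{\theta^*+z_U}}\langle z_U,\phi\rangle-\log\mathbb E_{\pi_{\theta^*}}e^{\langle z_U,\phi\rangle}\Big].$$
The old features are orthogonal to the new coordinates. So as $\varepsilon\to0$, this expression tends to the gap of $u_U$ in the base instance. There are finitely many sets $U$. We can therefore fix $\varepsilon>0$ so that each new gap is at least half of the corresponding base gap.

*The minimum-norm point.* With probability at least $1/2$, independently of the base prompts, the $n$ labels in $S$ are distinct. Linear independence then gives
$$\mathcal N_S=\bigcap_{x\in S}\mathcal Z_x=\operatorname{span}\{z_U:U\supseteq S\}=\mathbb Rz_S.$$
The point of smallest norm in $\theta^*+\mathbb Rz_S$ is $\theta^*+z_S$. Hence, with probability at least $2\rho$, we have $\hat\theta_S=\theta^*+z_S$ and $\mathrm{Subopt}(\hat\theta_S)\gtrsim\mathcal E(n,B,\rho)$. $\blacksquare$

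**Proof of Proposition 2.** For the upper bound, let $\theta^*+u_i$ be the minimum-norm stationary point for the first $i$ prompts, with $u_0=-\theta^*$. The learner can compute this point from its observations.

The vectors $u_i$ are the projections of $-\theta^*$ onto decreasing subspaces. So $\delta_i=\|u_i-u_{i+1}\|$ satisfies $\sum_{i<n}\delta_i^2\le B^2$. Since $u_{i+1}\in\mathcal N_{x_{i+1}}$, Lemma 1 gives
$$G_{x_{i+1}}(u_i)=G_{x_{i+1}}(u_i-u_{i+1})\le\min\{\delta_i^2/2,\,2\delta_i\}.$$
The prompt $x_{i+1}$ is independent of $u_i$. Outputting $\theta^*+u_i$ for a uniform $i\in\{0,\dots,n-1\}$ thus gives an expected gap of at most $\min\{B^2/(2n),\,2B/\sqrt n\}$.

For the lower bound, take $2n$ equally likely prompts. Prompt $j$ has features $\pm e_j$ and a uniform reference policy. Let the coordinates of $\theta^*$ be independent and uniform on $\{\pm t\}$, where $t=B/\sqrt{2n}$.

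On an unseen prompt, the sign is independent of the learner's data. If the learner's response distribution there has entropy $\mathsf H$, its gap averaged over the sign is $\log(2\cosh t)-\mathsf H\ge\log\cosh t$. At least half of the prompts are unseen, and (5) completes the proof. $\blacksquare$

## D Proofs for Section 5.3

**Proof of Theorem 3(a).** Put $W_x(w)=\int_0^1t\,V_x(\theta^*+tw)\,dt$, so that $G_x(u)=u^\top W_x(u)u$. We first show that, for all $x$ and $u$,
$$\mathbb E_g\,u^\top W_x(u+g)u\le e^8G_x(u),\qquad\mathbb P_g\big(u^\top W_x(u+g)u\ge e^{-4}G_x(u)\big)\ge\tfrac14.\tag{6}$$

If $G_x(u)=0$, then $u\in\mathcal N_x$ and both claims are trivial. Otherwise, let $\pi_t=\pi_{\theta^*+tu}(\cdot\mid x)$, and let $\xi_t$ be the features centered under $\pi_t$. The function $\chi_t(v)=\log\mathbb E_{\pi_t}e^{\langle v,\xi_t\rangle}$ is admissible. Let $\nu$ be the probability measure on triples $(t,a,a')$ with density
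$$\frac{t\,\pi_t(a)\pi_t(a')\,\langle u,\phi(x,a)-\phi(x,a')\rangle^2}{2G_x(u)}.$$
A variance is half the mean squared difference of two independent copies. Hence
$$u^\top W_x(u+g)u=G_x(u)\,\mathbb E_\nu e^{\Xi},\qquad\Xi=t\langle g,\xi_t(a)+\xi_t(a')\rangle-2\chi_t(tg).$$
Since $\chi_t\ge0$ and $\|\xi_t\|\le2$, we have $\mathbb E_ge^\Xi\le e^8$. This is the first claim.

For the second, use $\mathbb E_\nu e^\Xi\ge e^{\mathbb E_\nu\Xi}$. The part of $\mathbb E_\nu\Xi$ that is linear in $g$ is nonnegative with probability at least $1/2$. The variable $2\mathbb E_\nu\chi_t(tg)$ has mean at most 1 by Lemma 4, so it is at most 4 with probability at least $3/4$. This proves (6).

For each fixed $w$, the functions $u\mapsto u^\top W_x(w)u$ are admissible. Let $X_w$ be the corresponding variable of Lemma 2, with $m=8M$ and $L=\log(en)$. It is bounded uniformly in $w$. By Fubini's theorem and Markov's inequality, $\mathbb E_ge^{X_g/(16m)}\le5/\rho$ with probability at least $1-\rho$. On this event, a change of measure gives, for all $u$,
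$$\mathbb E_gX_{u+g}\le16m\big(\|u\|^2/2+\log(5/\rho)\big).$$

Now take $u=\theta-\theta^*$ with $\theta\in\Theta_R$. Then $\|u\|\le4B$ and $G_x(u)\le m$. Evaluate the supremum in $X_{u+g}$ at $u$, average over $g$, and use (6):
$$\frac{n}{4e^4}\mathrm{Subopt}(\theta)\le176e^8n\,\mathrm{Subopt}_S(\theta)+16c_0B^2\log(en)+c_0m+16m\big(8B^2+\log(5/\rho)\big).$$
The claim follows from $B^2\log(en)\le2B^2\Lambda+2B^3$, $MB^2\le B^3$ and $\mathrm{Subopt}(\theta)\le8M$. $\blacksquare$

**Proof of Theorem 3(b).** Let $\beta=\log(30\kappa)$, $k=\lfloor B^2/\beta^2\rfloor$ and $\theta^*=0$. Give mass $1/(8n)$ to each of the prompts $j=1,\dots,k$, and the rest to a blank prompt. Prompt $j$ has two responses, with features $0$ and $(e_0+e_j)/2$ and reference odds $1:e^{-B}$. Put
$$\theta=2Be_0-2\beta\sum_{j\text{ seen}}e_j.$$
Then $\|\theta\|^2\le8B^2$, so $\theta\in\Theta_R$.

On an unseen prompt $j$, the policy is uniform and its gap is $\log\cosh(B/2)\ge B/5$. On a seen prompt, the second response has probability at most $e^{-\beta}$, and its score $\langle\theta,\phi\rangle=B-\beta$ lies in $[0,B]$. So the gap there is at most $Be^{-\beta}$.

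By Markov's inequality, with probability at least $1/2$ there are at most $k/4$ non-blank draws. In that case
$$\mathrm{Subopt}(\theta)\ge\frac{3k}{32n}\cdot\frac B5\ge\frac{kB}{60n},\qquad\kappa\,\mathrm{Subopt}_S(\theta)\le\frac{\kappa kBe^{-\beta}}{4n}=\frac{kB}{120n}.$$
Finally, $k\ge B^2/(2\beta^2)$. $\blacksquare$

## E Proofs for Section 6

Write $u_t=\theta_t-\theta^*$. By Lemma 1(a), both algorithms have the form $u_{t+1}=(I-\eta_tV_t)u_t$. Here $V_t=V_S(\theta_t)$ for GA and $V_t=V_{x_{i_t}}(\theta_t)$ for SGA. Since $0\preceq\eta_tV_t\preceq I$,
$$\|u_{t+1}\|^2\le\|u_t\|^2-\eta_tu_t^\top V_tu_t,\qquad\text{and so}\qquad\sum_t\eta_tu_t^\top V_tu_t\le4B^2.\tag{7}$$
In particular $\|u_t\|\le2B$, so the iterates and their averages lie in $\Theta_R$.

Put $Q(u)=u^\top V_S(\theta^*+u)u$. For $\|u\|\le2B$ and $\theta=\theta^*+u$, Lemma 1 gives
$$\tfrac12e^{-4B}Q(u)\le\mathrm{Subopt}_S(\theta)\le\tfrac12e^{4B}Q(u),\qquad\psi_S(8u)\le32e^{28B}Q(u),\tag{8}$$
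$$\|\nabla_\theta J_S(\pi_\theta)\|^2\le Q(u)\le2B\,\|\nabla_\theta J_S(\pi_\theta)\|.\tag{9}$$

**Proof of Theorem 4.** With $\xi$ the features centered under $\pi_\theta$,
$$\nabla^2G_x(u)=V_x(\theta)+\mathbb E_{\pi_\theta}\big[\langle u,\xi\rangle\,\xi\xi^\top\big].$$
This matrix has norm at most $1+4B$ on the ball $\|u\|\le2B$. Hence $\Delta_t=\mathrm{Subopt}_S(\theta_t)$ satisfies
$$\Delta_{t+1}\le\Delta_t-\tfrac\eta2\|\nabla_\theta J_S(\pi_{\theta_t})\|^2.\tag{10}$$
By this monotonicity, (7) and (8),
$$\Delta_t\le\frac1t\sum_{s\le t}\Delta_s\le\frac{2e^{4B}B^2}{\eta t}.$$
Using (8) again, $Q(u_T)\le4e^{8B}B^2/(\eta T)$.

Next, sum (10) over $\lceil T/2\rceil\le t\le T$. This shows that the smallest gradient norm is at most $4e^{2B}B/(\eta T)$. By (9), the corresponding iterate has $Q\le8e^{2B}B^2/(\eta T)$. In both cases, (8) and Proposition 1 give the result. $\blacksquare$

**Proof of Theorem 5.** Condition on $S$. Let $Y_t=\eta_tu_t^\top V_tu_t/(4B^2)\in[0,1]$. Its conditional mean given the past is $\bar Y_t=\eta_tQ(u_t)/(4B^2)$.

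Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\bar Y_s/2-Y_s)$ is a supermartingale. By (7), $\sum_tY_t\le1$. So with probability at least $1-\rho'$,
$$\sum_{t\le T}\eta_tQ(u_t)\le8B^2\log(e/\rho').$$
The first claim follows from the convexity of $\psi_S$, (8) and Proposition 1.

For the second, (9) shows that an iterate of smallest gradient norm has
$$Q\le2B\min_{t\le T}Q(u_t)^{1/2}\le2B\big(8B^2\log(e/\rho')/H\big)^{1/2}.$$
Apply (8) and Proposition 1 again. $\blacksquare$

**Proof of Proposition 3.** (a) The range of $V_t$ is orthogonal to $\mathcal N_S$. So the component of $u_t$ in $\mathcal N_S$ always equals that of $-\theta^*$. Taking expectations in (7) gives $\sum_tQ(u_t)<\infty$ almost surely. By Lemma 1(d), $u_t^\top V_S(\theta^*)u_t\to0$. The matrix $V_S(\theta^*)$ is positive definite on $\mathcal N_S^\perp$, so the other component of $u_t$ tends to zero. Hence $\theta_t$ tends to the projection of $\theta^*$ onto $\mathcal N_S^\perp$, which is $\hat\theta_S$.

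For (b) and (c), take a single prompt, $d=1$ and $\theta^*=B$. Then GA and SGA coincide. The iterates increase within $[0,B]$, and the gap is decreasing on this interval.

(b) Take features $\pm1$ and reference probabilities proportional to $e^{\mp B/2}$. Then $V(\theta)=\operatorname{sech}^2(\theta-B/2)$. While $\theta_t\le B/4$, each step has length at most $4Be^{-B/2}$. So $\theta_t\le B/4$ for all $t\le e^{B/2}/16$. The gap on $[0,B/4]$ is at least the gap at $B/2$, which is $\log\cosh(B/2)$.

(c) Take features $\pm\varepsilon$ with $\varepsilon^2=1/(2T)$, and a uniform reference policy. On $[0,B]$ we have $V(\theta)=\varepsilon^2\operatorname{sech}^2(\varepsilon\theta)\in[\frac25\varepsilon^2,\varepsilon^2]$. For $t\le T$, it follows that $B-\theta_t\ge(1-\varepsilon^2)^TB\ge B/2$. By Lemma 1(c), the gap on $[0,B/2]$ is at least $\frac12\cdot\frac{B^2}4\cdot\frac25\varepsilon^2=B^2/(40T)$. $\blacksquare$
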